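\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib,enumitem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Claim}{Claim}[section]
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Jn}{\mathcal{J}_n}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{When Do Over-parameterized Autoencoders Memorize?\\ A Sharp Threshold Beyond the Kernel Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An over-parameterized autoencoder can fit its training set by storing the examples, by learning the features that generated them, or by approximating the identity map. We determine which of these happens for wide two-layer networks with rectified polynomial activations, when encoder and decoder are trained jointly by gradient descent from random initialization with a small weight decay.

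Our main theorem holds for every data distribution that meets certain moment and near-orthogonality conditions. After fitting $n$ examples under the squared loss, the network agrees on fresh inputs with an asymptotic minimizer of the population objective
\[
\E\norm{y-g(x)}+|g|/n,
\]
where $y$ is the target and $|g|$ is the weight cost of the network $g$. Moreover, its test error equals the cost per example of the neurons that point at training examples.

For sparse combinations of $k$ out of $K$ features we solve this problem and obtain the exact limiting learning curve, which is discontinuous. With equally frequent features and activation degree $q\ge4$, the test error drops from $1$ to $0$ at $n=2Kk^{(q-1)/2}$. Below this point the neurons are training examples, and above it they are the features. For isotropic data there is no jump, and the identity map emerges gradually as a sum of stored examples.
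\end{abstract}

\section{Introduction}

A network with far more parameters than data has many ways to reach zero training error. Which one gradient descent selects is a central question of deep learning theory. For autoencoders the candidates are easy to describe and behave very differently. Experiments have found networks that memorize and networks that approximate the identity \citep{zhang,radha}. They have also found that, as the training set grows, autoencoders stop representing examples and start representing features \citep{henighan}. Image denoisers show a similar change \citep{kadkhodaie}.

\citet{nwh} studied over-parameterized two-layer autoencoders through the neural tangent kernel. They proved global convergence, and explained memorization by writing the infinite-width reconstruction as a kernel-weighted combination of training examples. In the kernel regime, however, neurons stay close to their random initial values, so they become neither examples nor features. This leaves open when a network whose neurons do move will memorize, and what it learns when it does not.

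\paragraph{Our contributions.} We answer these questions for wide, jointly trained networks with activation $\max(z,0)^q$, $q\ge3$. This is the activation family of dense associative memories, in which \citet{krotov} observed both feature-like and prototype-like neurons.
\begin{enumerate}
\item We identify the function that the trained network computes on fresh data. It nearly minimizes the population \emph{absolute} error plus $1/n$ times its weight cost (Theorem~\ref{thm:main}). No generative model is assumed, and the targets are arbitrary bounded vectors.
\item We show that the test error equals the cost per example of the neurons that store examples. Below an explicit sample size, determined by one moment of the distribution, almost all of the network's cost is of this kind (Corollary~\ref{cor:mem}).
\item For overcomplete sparse coding data we compute the whole learning curve, and prove a sharp threshold between memorization and feature learning (Theorem~\ref{thm:sparse}). The threshold does not depend on the width or the initialization scale. The network has room to store the training set on both sides of it.
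\item For isotropic data we show that the network stores examples throughout the critical range of sample sizes, and yet approaches the identity along an explicit smooth curve (Theorem~\ref{thm:iso}).
\end{enumerate}
Like the inductive bias theorem of \citet{nwh}, these are statements about sufficiently wide networks. We give no quantitative bound on width or training time, and we do not cover the plain ReLU, $q=1$.

\paragraph{Techniques.} One neuron can correct the output on one example, at a cost equal to the norm of the correction. This bounds the cost of the trained network from above. The matching lower bound rests on three observations.
\begin{enumerate}[label=(\roman*)]
\item If activations are clipped at a low level, then even networks of cost $n$ cannot overfit. All overfitting passes through a few large activations of each neuron.
\item The Euclidean norm is an average of absolute values of Gaussian projections. Multiple outputs therefore cost no factor of the output dimension.
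\item Large activations use up part of a neuron's unit encoder vector, and that part does nothing on fresh data. So the cost of storing examples and the cost of predicting add up.
\end{enumerate}

\section{Overview of main results}

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $z_+=\max(z,0)$. Constants $C,c>0$ may change from line to line. The distribution and the dimensions may depend on the sample size $n\to\infty$. ``With high probability'' (w.h.p.) means with probability tending to one. Every $o(\cdot)$ bound is deterministic and uniform over the networks and neurons under discussion. In expressions involving a fresh pair $(x,y)$, the expectation is over that pair only.

\subsection{Two-layer autoencoders}

Let $(x_i,y_i)_{i\le n}$ be independent copies of $(x,y)\in\R^d\times\R^{d'}$, with $\norm{x}=1$ and $\norm{y}\le1$. An autoencoder has $y=x$. Fix an integer $q\ge3$ and let $\phi(z)=z_+^q$. The network and its loss are
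\begin{equation}\label{eq:loss}
f(x)=\sum_{r=1}^m a_r\,\frac{\phi(w_r^\top x)}{\norm{w_r}^{q-1}},\qquad
L=\frac12\sum_{i=1}^n\norm{y_i-f(x_i)}^2+\frac\lambda2\sum_{r=1}^m\big(\norm{a_r}^2+\norm{w_r}^2\big).
\end{equation}
The normalization gives a neuron the same scaling in $w_r$ as a ReLU neuron, and $q=1$ would give the architecture of \citet{nwh}. With $c_r=\norm{a_r}\norm{w_r}$, $b_r=a_r/\norm{a_r}$ and $u_r=w_r/\norm{w_r}$, we have $f(x)=\sum_rc_rb_r\phi(u_r^\top x)$. A \emph{network} is any finite sum of this form. We define its cost, its test error, and the cost of its neurons that point at examples by
\[
|f|=\sum_rc_r,\qquad \Err(f)=\E\norm{y-f(x)},\qquad
\Mem_\tau(f)=\sum_{r:\ \max_iu_r^\top x_i>\tau}c_r .
\]

Our two assumptions concern only the inputs. In both, $\delta>0$ is an arbitrary constant.

\begin{Assumption}\label{as:1}
We have $n\sup_{\norm u=1}\E|u^\top x|^{2q-2}\le n^{-\delta}$, and w.h.p.\ $|x_i^\top x_j|\le n^{-\delta}$ for all $i\ne j$.
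\end{Assumption}

\begin{Assumption}\label{as:2}
W.h.p.\ the following hold for every $i$.
\begin{enumerate}[label=(\alph*)]
\item $n\,\E|x_i^\top x|^q\le n^{-\delta}$.
\item For every unit vector $u$ there is $\tilde x_i$, possibly depending on $u$, with $\norm{\tilde x_i-x_i}\le n^{-\delta}$ and
\[
n\,\E\big[\,|\tilde x_i^\top x|\,|u^\top x|^{q-1}+|\tilde x_i^\top x|^q\,\big]\le n^{-\delta}.
\]
\end{enumerate}
\end{Assumption}

Assumption~\ref{as:1} says that the data are high-dimensional. Assumption~\ref{as:2} says that tilting a neuron toward a training example has little effect on fresh inputs. Remark~\ref{rmk:median} and Theorem~\ref{thm:sparse} give examples.

\subsection{Learning dynamics}

We draw all $a_r$ and $w_r$ independently and uniformly from the spheres of radius $\alpha/\sqrt m$, for any $\alpha>0$, and run gradient flow on both layers. Let $L^*$ be the infimum of $L$ over all widths and weights.

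\begin{Lemma}\label{lem:flow}
For every training set and all $\lambda,\alpha,\varepsilon>0$ there are $m_0,t_0$ such that, for $m\ge m_0$, with probability at least $1-\varepsilon$ over the initialization, gradient flow has $L\le L^*+\varepsilon$ at all times $t\ge t_0$. For each such $m$ and $t$, gradient descent with a small enough step $\eta$ then has $L\le L^*+2\varepsilon$ after $\lceil t/\eta\rceil$ steps.
\end{Lemma}

We call a network \emph{trained} if $L\le L^*+\lambda$. By Lemma~\ref{lem:flow}, gradient descent on a sufficiently wide network produces one. The results below hold simultaneously for all trained networks.

\subsection{Inductive bias}

Define the deterministic quantity
\[
\Jn=\inf_g\Big\{\Err(g)+\frac{|g|}{n}\Big\}\le1 ,
\]
where the infimum is over all networks.

\begin{Theorem}\label{thm:main}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold and $\lambda\to0$. Then w.h.p.\ every trained network $f$ has the following properties.
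\begin{enumerate}[label=(\roman*)]
\item $\frac1n\sum_i\norm{y_i-f(x_i)}^2=o(1)$ and $|f|/n=\Jn+o(1)$.
\item There is a network $g$ with $\E\norm{f(x)-g(x)}=o(1)$ and $\Err(g)+|g|/n\le\Jn+o(1)$.
\item For every fixed $\tau\in(0,1)$, $\Err(f)=\Mem_\tau(f)/n+o(1)$.
\end{enumerate}
\end{Theorem}

Since (iii) holds for every $\tau$, neurons come in two kinds, apart from a total cost of $o(n)$. Each one either points at a training example or has no appreciable positive overlap with any of them.

\begin{Corollary}[Memorization]\label{cor:mem}
In the setting of Theorem~\ref{thm:main}, let $y=x$ and
\[
n_*=\Big(\sup_{\norm u=1}\E(u^\top x)_+^{q+1}\Big)^{-1}.
\]
If $n\le(1-\varepsilon)n_*$ for a constant $\varepsilon>0$, then $\Err(f)$, $|f|/n$ and $\Mem_\tau(f)/n$ are all $1+o(1)$.
\end{Corollary}

Test error $1$ is that of the zero function.

\begin{Remark}[The squared loss learns a median]\label{rmk:median}\normalfont
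Let $(s,y)$ have any law with $\norm s=1$ and $\norm y\le 1$. Let $x=(\varrho s,\sqrt{1-\varrho^2}\,\xi)$, where $\xi$ is independent and uniform on a unit sphere of dimension at least $\varrho^{-4}$. In every fixed $L^p$ norm, $u^\top x$ is $O(\varrho)$ and $x_i^\top x$ is $O(\varrho^2)$. So both assumptions hold, with $\tilde x_i=x_i$, when $n\le\varrho^{-q-1/2}$. Now take $s$ constant, let $y$ be $1$ or $-1$ with probabilities $2/3$ and $1/3$, and let $n\varrho^q\to\infty$. The constant function $1$ costs $\varrho^{-q}=o(n)$, and $\E|y-t|\ge2/3+|t-1|/3$ for all $t$. By (ii), $\E|f(x)-1|\to0$. The network is trained with the squared loss, but it predicts the median $1$ and not the mean $1/3$.
\end{Remark}

We next solve the population problem for sparse coding data. The conditions on the dictionary are of the usual kind \citep{arora}, and hold w.h.p.\ for independent uniformly random columns.

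\begin{Assumption}\label{as:3}
Fix $q\ge4$ and $\epsilon,C_0>0$. Let $d\to\infty$ with $d\le K\le d^{(q+1)/4}$ and $d^\epsilon\le k\le d^{1/2-\epsilon}$. The matrix $D\in\R^{d\times K}$ has unit columns, $\norm D^2\le C_0K/d$, and $|D_j^\top D_l|\le\mu=d^{-1/2+o(1)}$ for $j\neq l$. The code $s\in\{-1,0,1\}^K$ has independent symmetric entries with $\Pr(s_j\ne0)=p_j$ and $\sum_jp_j=k$. The relative frequencies $\Pi_j=Kp_j/k$ lie in $[1/C_0,C_0]$, and their empirical distribution converges to that of a random variable $\Pi$. Finally, $y=x=Ds/\norm{Ds}$, defined arbitrarily if $Ds=0$.
\end{Assumption}

Put $N=2Kk^{(q-1)/2}$ and $\theta_c=\sqrt{\E[1/\Pi]}$. For $\theta>\theta_c$ let $R(\theta)=0$. For $\theta<\theta_c$ let $R(\theta)$ be the unique root $R\in(0,1]$ of
\begin{equation}\label{eq:curve}
\E\min\Big\{\frac{\Pi}{R^2},\frac1{\theta^2\Pi}\Big\}=1 .
\end{equation}
We will see that this root exceeds $\theta/C_0$, so $R$ jumps at $\theta_c$.

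\begin{Theorem}[Sharp threshold]\label{thm:sparse}
Suppose Assumption~\ref{as:3} holds, $\lambda\to0$, and $n/N\to\theta\in(0,\infty)\setminus\{\theta_c\}$. Then w.h.p.\ every trained autoencoder satisfies, for every fixed $\tau\in(0,1)$,
\[
\Err(f)=R(\theta)+o(1),\qquad \Mem_\tau(f)/n=R(\theta)+o(1).
\]
If $\theta>\theta_c$, its neurons point at the features: $\sum_rc_r\big(1-\max_j|D_j^\top u_r|\big)=o(|f|)$.

In particular, if all features are equally frequent, the test error tends to $1$ for $\theta<1$ and to $0$ for $\theta>1$.
\end{Theorem}

\begin{Theorem}[Isotropic data]\label{thm:iso}
Let $q\ge4$, and let $y=x$ be uniform on the unit sphere with first coordinate $z$. Suppose $n\,\E z_+^{q+1}\to\theta\in(0,\infty)$ and $1/d\le\lambda\to0$. Then w.h.p.\ $\Err(f)$, $|f|/n$ and $\Mem_\tau(f)/n$ all equal $1/(1+\theta)+o(1)$, for every trained autoencoder and every fixed $\tau\in(0,1)$.
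\end{Theorem}

\paragraph{Comparisons with existing work.} Table~\ref{tbl} lists the closest analyses. The idea that a memorizing and a generalizing solution compete in weight norm, and trade places at a critical sample size, appears as a heuristic in \citet{varma}. \citet{henighan} observed the passage from examples to features. \citet{negri} derived storage and learning transitions for a Hopfield model by the replica method, and \citet{maillard} analyze memorization in linear generative models. To our knowledge, Theorem~\ref{thm:sparse} is the first proof of a sharp transition of this kind for a nonlinear autoencoder trained by gradient descent. \citet{nwh2} and \citet{chen} prove dictionary recovery by autoencoders, from a warm start and by bias adaptation respectively. They do not locate a boundary with memorization.

The splitting of an interpolant into a predictive part and a spiky part is well understood for linear and kernel methods, where the spikes act as a ridge penalty \citep{bmr}. Pairing a norm bound with a uniform generalization bound follows \citet{koehler}. Theorem~\ref{thm:main} is a counterpart for networks that learn their features, and here the spikes also change the loss. \citet{erba} obtain exact asymptotics for wide networks with weight decay in the case of quadratic activations and Gaussian inputs.

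\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Model & Data & Conclusion\\ \hline\hline
\citet{nwh} & kernel regime & non-degenerate & formula for the output\\ \hline
\citet{radha} & nonlinear autoencoder & one example & example is an attractor\\ \hline
\citet{negri} & Hebbian weights & random features & replica phase diagram\\ \hline
\citet{erba} & quadratic network & Gaussian & exact learning curve\\ \hline
This work & both layers trained & Assumptions~\ref{as:1}, \ref{as:2} & limiting predictor\\ \hline
This work & both layers trained & sparse codes & exact curve, sharp threshold\\ \hline
\end{tabular}
\caption{Theoretical results closest to ours.}\label{tbl}
\end{table}

\section{Clipped Autoencoders}

This section uses only Assumption~\ref{as:1}. Let
\[
\kappa=n^{-\delta/(2q)},\qquad\bar\phi(z)=\phi(\min\{z,\kappa\}),
\]
and let $\bar f$ be the network $f$ with $\phi$ replaced by $\bar\phi$. For $z>\kappa$ we have $z^q\le\kappa^{2-q}z^{2q-2}$. Hence every network satisfies
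\begin{equation}\label{eq:clip}
n\,\E\norm{f(x)-\bar f(x)}\le\kappa^{2-q}n^{-\delta}|f|=o(|f|).
\end{equation}

We first show that clipped neurons cannot correlate with random signs. The proof uses the self-bounding chaining method of \citet{guedon}.

\begin{Lemma}\label{lem:rad}
Let $\varepsilon_i$ be independent random signs, and let
\[
\mathcal R^2=\E\sup_{\norm u\le1}\Big|\sum_i\varepsilon_i\bar\phi(u^\top x_i)\Big|^2,
\]
where the expectation is over the signs and the sample. Then $\mathcal R\to0$.
\end{Lemma}

\begin{proof}
Condition on the sample. Put $\norm u_X=\max_i|u^\top x_i|$ and $Q=\sup_{\norm u\le1}\sum_i\bar\phi(u^\top x_i)^{2-2/q}$. By the mean value theorem,
\[
\sum_i\big(\bar\phi(u^\top x_i)-\bar\phi(u'^\top x_i)\big)^2\le2q^2Q\,\norm{u-u'}_X^2 .
\]
So the process, which vanishes at $u=0$, has sub-Gaussian increments for the metric $q\sqrt{2Q}\norm\cdot_X$. Chain along the nets of Fact~\ref{f:cover} at dyadic scales from $1$ to $n^{-2}$. Each of the $O(\log n)$ scales contributes at most $C\sqrt{Q\log n}$ to the expected supremum, and the remainder is at most $q/n$. By the moment comparison in Fact~\ref{f:sym},
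\[
\mathcal R^2\le C\log^3n\cdot\E Q+Cn^{-2}.
\]
The map $t\mapsto t^{2-2/q}$ is $2\kappa^{q-2}$-Lipschitz on $[0,\kappa^q]$. Assumption~\ref{as:1}, symmetrization and contraction therefore give $\E Q\le n^{-\delta}+8\kappa\mathcal R$. Thus
$\mathcal R^2\le C\log^3n\,(n^{-\delta}+\kappa\mathcal R)+Cn^{-2}$, and $\mathcal R\to0$.
\end{proof}

\begin{Lemma}\label{lem:unif}
W.h.p.\ $\big|\sum_i\bar\phi(u^\top x_i)-n\E\bar\phi(u^\top x)\big|=o(1)$ for all unit $u$, and every network $f$ satisfies
\[
\Big|\sum_i\norm{y_i-\bar f(x_i)}-n\,\Err(f)\Big|=o(n+|f|).
\]
\end{Lemma}

\begin{proof}
The first statement follows from Lemma~\ref{lem:rad}, symmetrization and Markov's inequality. For the second, fix $\zeta\in\R^{d'}$ and let
\[
Z_\zeta=\sup_{0\le t\le1/n,\ |h|\le1}\Big|\sum_i\big|t\zeta^\top y_i-\bar h(x_i)\big|-n\,\E\big|t\zeta^\top y-\bar h(x)\big|\Big| ,
\]
where $h$ ranges over scalar networks. Symmetrize, and remove the absolute value by contraction. Since $\bar h$ lies in the symmetric convex hull of the clipped neurons, averaging over the sample gives
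\[
(\E Z_\zeta^2)^{1/2}\le4\big(\E(\zeta^\top y)^2/n\big)^{1/2}+4\mathcal R .
\]
Now let $\zeta\sim\mathcal N(0,\frac\pi2I)$, so that $\E_\zeta|\zeta^\top v|=\norm v$ for all $v$. By Fubini's theorem and Markov's inequality, w.h.p.\ $\E_\zeta Z_\zeta^2=o(1)$.

The scalar network $\zeta^\top f$ has cost $\sum_rc_r|\zeta^\top b_r|$. Rescaling by $n$ plus this cost, and then using Cauchy--Schwarz, we get
\[
\Big|\sum_i\norm{y_i-\bar f(x_i)}-n\E\norm{y-\bar f(x)}\Big|
\le\E_\zeta\Big[Z_\zeta\Big(n+\sum_rc_r|\zeta^\top b_r|\Big)\Big]
\le2(n+|f|)(\E_\zeta Z_\zeta^2)^{1/2}.
\]
Together with \eqref{eq:clip}, this proves the lemma.
\end{proof}

Next we account for what clipping removes. For a unit vector $u$, let $T(u)=\{i:u^\top x_i>\kappa\}$, and let $v(u)$ be the orthogonal projection of $u$ onto the span of $\{x_i:i\in T(u)\}$. Put
\[
M(u)=\max_i(u^\top x_i)_+,\qquad\sigma(u)=\sum_{i\in T(u)}(u^\top x_i)^q,\qquad S(f)=\sum_rc_r\sigma(u_r).
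\]

\begin{Lemma}\label{lem:spike}
W.h.p., for every unit $u$ we have $v(u)=\sum_{i\in T(u)}\gamma_ix_i$ with $\norm\gamma_1\le2/\kappa$, and
\begin{equation}\label{eq:spike}
\sigma(u)\le(1+o(1))\,M(u)\norm{v(u)}^2 .
\end{equation}
Moreover, every network satisfies
\begin{equation}\label{eq:gen}
n\,\Err(f)\le\sum_i\norm{y_i-f(x_i)}+S(f)+o(n+|f|).
\end{equation}
\end{Lemma}

\begin{proof}
Write $T=T(u)$. The Gram matrix of $\{x_i\}_{i\in T}$ is within $|T|n^{-\delta}$ of the identity in spectral norm. Hence
\[
|T|\kappa^2\le\sum_{i\in T}(u^\top x_i)^2\le1+|T|n^{-\delta},
\]
so $|T|\le2/\kappa^2$ and the Gram matrix is $I+o(1)$. It follows that $\norm\gamma_1\le\sqrt{|T|}\,\norm\gamma\le2/\kappa$ and that $\sum_{i\in T}(u^\top x_i)^2=(1+o(1))\norm{v(u)}^2$. Since $q\ge3$, this gives \eqref{eq:spike}. Finally, $\sum_i\norm{f(x_i)-\bar f(x_i)}\le S(f)$, so \eqref{eq:gen} follows from Lemma~\ref{lem:unif}.
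\end{proof}

\section{Inductive Bias of Jointly-trained Autoencoders}\label{sec:main}

The penalty in \eqref{eq:loss} is at least $\lambda|f|$, with equality when $\norm{a_r}=\norm{w_r}$ for all $r$. So if $f$ is trained and $h$ is any network,
\begin{equation}\label{eq:trained}
\frac1{2\lambda}\sum_i\norm{y_i-f(x_i)}^2+|f|\le\frac1{2\lambda}\sum_i\norm{y_i-h(x_i)}^2+|h|+1 .
\end{equation}
To prove Theorem~\ref{thm:main} we use two lemmas, both under Assumptions~\ref{as:1} and~\ref{as:2}. The first adds stored examples to a network, and the second removes them.

\begin{Lemma}\label{lem:add}
W.h.p.\ there is a network $h$ with $h(x_i)=y_i$ for all $i$ and $|h|\le n\Jn+o(n)$.
\end{Lemma}

\begin{proof}
Fix a deterministic network $g_0$ with $n\Err(g_0)+|g_0|\le n\Jn+1$. By \eqref{eq:clip} and Markov's inequality, w.h.p.\ $\sum_i\norm{g_0(x_i)-\bar g_0(x_i)}=o(n)$. By Lemma~\ref{lem:unif}, the residuals $e_i=y_i-g_0(x_i)$ then satisfy $\sum_i\norm{e_i}\le n\Err(g_0)+o(n)$.

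The symmetric matrix $G_{ij}=\phi(x_i^\top x_j)$ has unit diagonal. Since $|x_i^\top x_j|\le\kappa$ for $j\ne i$, Lemma~\ref{lem:unif} and Assumption~\ref{as:2}(a) give
\[
\sum_{j\ne i}G_{ij}\le\sum_j\bar\phi(x_i^\top x_j)\le n\E\bar\phi(x_i^\top x)+o(1)=o(1).
\]
By the Neumann series, the equations $\sum_jG_{ij}\beta_j=e_i$ have a solution with $\sum_j\norm{\beta_j}\le(1+o(1))\sum_i\norm{e_i}$. Take $h(x)=g_0(x)+\sum_j\beta_j\phi(x_j^\top x)$.
\end{proof}

\begin{Lemma}\label{lem:remove}
W.h.p., for every unit $u$ there is a vector $u'$ with $\norm{u'-(u-v(u))}=o(1)$ and
\[
n\,\E\big|\phi(u^\top x)-\phi(u'^\top x)\big|=o(1).
\]
\end{Lemma}

\begin{proof}
Take $\gamma$ from Lemma~\ref{lem:spike} and $\tilde x_i$ from Assumption~\ref{as:2}(b), and let $u'=u-\sum_{i\in T(u)}\gamma_i\tilde x_i$. The first error is at most $2n^{-\delta}/\kappa$. We have $|\phi(z)-\phi(z-z')|\le C(|z'||z|^{q-1}+|z'|^q)$. By the triangle inequality in $L^1$ and $L^q$, the second error is therefore at most
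$C(\norm\gamma_1+\norm\gamma_1^q)n^{-\delta}\le Cn^{-\delta/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:trained} and Lemma~\ref{lem:add}, $|f|\le n\Jn+o(n)$ and $\sum_i\norm{y_i-f(x_i)}^2\le3\lambda n$. By Cauchy--Schwarz, $\sum_i\norm{y_i-f(x_i)}=o(n)$.

Using Lemma~\ref{lem:remove}, define
\[
g(x)=\sum_rc_rb_r\phi(u_r'^\top x).
\]
Then $\E\norm{f(x)-g(x)}=o(|f|/n)=o(1)$. Write $t_r=\norm{v(u_r)}^2$ and $M_r=M(u_r)$. By homogeneity of $\phi$, $g$ is a network, with cost
\begin{equation}\label{eq:costg}
|g|=\sum_rc_r\norm{u_r'}^q\le\sum_rc_r(1-t_r)+o(n).
\end{equation}
We now apply, in order, the definition of $\Jn$, inequality \eqref{eq:gen}, inequalities \eqref{eq:spike} and \eqref{eq:costg}, and the bound on $|f|$:
\begin{align*}
n\Jn\le n\Err(g)+|g|&\le S(f)+|g|+o(n)\\
&\le|f|-\sum_rc_rt_r(1-M_r)+o(n)\ \le\ |f|+o(n)\ \le\ n\Jn+o(n).
\end{align*}
Every step is thus an equality up to $o(n)$. This proves (i) and (ii), and also gives
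\begin{equation}\label{eq:tight}
S(f)=n\Err(f)+o(n),\qquad|f|-|g|=n\Err(f)+o(n),\qquad\sum_rc_rt_r(1-M_r)=o(n).
\end{equation}

For (iii), consider the two kinds of neurons. If $M_r\le\tau$, then by \eqref{eq:spike},
\[
\sigma(u_r)\le2t_r\le 2t_r(1-M_r)/(1-\tau).
\]
If $M_r>\tau$, then the nearest example belongs to $T(u_r)$. Hence $t_r\ge\tau^2$ and $M_r^q\le\sigma(u_r)\le1+o(1)$, so
\[
|\sigma(u_r)-1|\le q\tau^{-2}t_r(1-M_r)+o(1).
\]
Multiply by $c_r$ and sum. By \eqref{eq:tight}, $\Mem_\tau(f)=S(f)+o(n)=n\Err(f)+o(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mem}]
By H\"older's inequality, $\E[(b^\top x)\phi(u^\top x)]\le1/n_*$ for unit $b,u$. So every network satisfies
\[
\Err(g)\ge\E[x^\top(x-g(x))]\ge1-|g|/n_*,\qquad\text{hence}\qquad\Err(g)+|g|/n\ge1+\varepsilon|g|/n .
\]
Thus $\Jn=1$, and the network $g$ of Theorem~\ref{thm:main}(ii) has $|g|=o(n)$ and $\Err(g)=1+o(1)$. Parts (i) and (iii) give the remaining claims.
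\end{proof}

\section{Sparse Coding Data}\label{sec:sparse}

Throughout this section Assumption~\ref{as:3} holds and $n\asymp N$.

\subsection{Moment estimates}

Let $\Lambda$ be the support of $s$ and let $x^0=Ds/\sqrt k$. By Bernstein's inequality, $|\Lambda|=(1+o(1))k$ outside an event of probability $d^{-\omega(1)}$. In that case $\norm{D_\Lambda^\top D_\Lambda-I}\le2\mu k=o(1)$, so $\norm{x^0}=1+o(1)$. All integrands below are bounded by a polynomial in $d$, so events of probability $d^{-\omega(1)}$ are negligible. By homogeneity, uniformly over networks with $|g|=O(N)$,
\begin{equation}\label{eq:x0}
\Err(g)=(1+o(1))\,\E\norm{x^0-g(x^0)}+o(1).
\end{equation}

For $\chi\in\R^K$ and fixed $p\ge2$, Rosenthal's inequality (Fact~\ref{f:ros}) gives
\begin{equation}\label{eq:ros}
N\,\E\big|\chi^\top s/\sqrt k\big|^p\le Ck^{(q+1-p)/2}\norm\chi_p^p+CN\big(\norm\chi^2/K\big)^{p/2}.
\end{equation}
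If $p\ge q$ and $\norm\chi\le C\norm D$, the last term is at most $CNd^{-q/2}\le d^{-\epsilon}$.

Now let $u$ be a unit vector, $\chi=D^\top u$, and $J=\{j:|\chi_j|\ge t\}$ with $t^2\ge2\mu$. From $|J|t^2\le\norm{\chi_J}^2\le1+\mu|J|$ we get the first two bounds in
\begin{equation}\label{eq:coord}
|J|\le2/t^2,\qquad\norm{\chi_J}^2\le2,\qquad\norm{\chi_{J^c}}_p^p\le2t^{p-2}+d^{-1/4+o(1)}\quad(p\ge q).
\end{equation}
For the third, the coordinates of size at least $\sqrt{2\mu}$ have squares summing to at most $2$. The smaller ones contribute at most $\norm D^2(2\mu)^{(q-2)/2}\le d^{-1/4+o(1)}$. In particular, $\norm\chi_p\le C$ for $p\ge q$.

\begin{Claim}\label{cl:assump}
Assumptions~\ref{as:1} and~\ref{as:2} hold.
\end{Claim}

The proof is in Appendix~\ref{app:claim}.

\subsection{The learning curve}

The left side of \eqref{eq:curve} is continuous and nonincreasing in $R$. It equals $\theta_c^2/\theta^2$ for $R\le\theta/C_0$, decreases strictly once it is below this value, and is at most $\E\Pi=1$ at $R=1$. So for $\theta<\theta_c$ the root is unique, lies in $(\theta/C_0,1]$, and is continuous in $\theta$. For $\theta\ne\theta_c$, with $1/0=\infty$, define
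\[
\beta=\min\Big\{\frac1{R(\theta)},\frac1{\theta\Pi}\Big\},\qquad\rho=R(\theta)\beta\in[0,1],\qquad B(\theta)=\E[1-\rho].
\]
Let $\beta_j,\rho_j$ be the values of $\beta,\rho$ at $\Pi=\Pi_j$. Then $\E[\Pi\beta^2]\le1$, with equality if $R(\theta)>0$. Also $\Pi\beta=1/\theta$ whenever $\rho<1$. Therefore
\begin{equation}\label{eq:dual}
\E[\Pi\rho^2]=R(\theta)^2,\qquad
\E[\Pi\beta]=\E[\Pi\beta\rho]+\E[\Pi\beta(1-\rho)]=R(\theta)+B(\theta)/\theta .
\end{equation}

\begin{Lemma}\label{lem:upper}
For each fixed $\theta\ne\theta_c$ there is a network $g_\theta$ with $\Err(g_\theta)\to R(\theta)$ and $|g_\theta|/N\to B(\theta)$.
\end{Lemma}

\begin{proof}
Let $\psi(z)=\phi(z)-\phi(-z)$ and
\[
g_\theta(x)=k^{(q-1)/2}\sum_j(1-\rho_j)D_j\psi(D_j^\top x).
\]
This network has the stated cost. With $\xi_j=\sum_{l\ne j}D_j^\top D_ls_l$, we have
\[
g_\theta(x^0)=k^{-1/2}\sum_j(1-\rho_j)D_j\psi(s_j+\xi_j).
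\]
By \eqref{eq:ros}, the terms with $j\notin\Lambda$ have total expected norm at most
\[
\max_jN\,\E|\xi_j/\sqrt k|^q\le C\sqrt k\,\norm D^2\mu^{q-2}+d^{-\epsilon}=o(1).
\]
For $j\in\Lambda$, outside a negligible event, $\psi(s_j+\xi_j)=s_j+O(\mu k)$. So $x^0-g_\theta(x^0)$ is within $o(1)$ in $L^1$ of $k^{-1/2}\sum_j\rho_js_jD_j$. Outside a negligible event, the squared norm of this vector is $\frac1K\sum_j\Pi_j\rho_j^2+o(1)=R(\theta)^2+o(1)$. Now apply \eqref{eq:x0}.
\end{proof}

\begin{Lemma}\label{lem:lower}
For each fixed $\theta\ne\theta_c$, every network $g=\sum_rc_rb_r\phi(u_r^\top\cdot)$ with $|g|=O(N)$ satisfies
\[
\Err(g)+\frac1{\theta N}\sum_rc_r\norm{D^\top u_r}_\infty\ge R(\theta)+B(\theta)/\theta-o(1).
\]
\end{Lemma}

\begin{proof}
Let $e=k^{-1/2}\sum_j\beta_js_jD_j$. Outside a negligible event, $\norm e^2=\E[\Pi\beta^2]+o(1)\le1+o(1)$. Also $\E[e^\top x^0]=\frac1K\sum_j\Pi_j\beta_j\to\E[\Pi\beta]$. We pair $x^0-g(x^0)$ with $e$. By \eqref{eq:x0} and \eqref{eq:dual}, it suffices to show that for all unit $b,u$,
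\begin{equation}\label{eq:cert}
\theta N\,\E\big[(b^\top e)\,\phi(u^\top x^0)\big]\le\norm{D^\top u}_\infty+o(1).
\end{equation}
Put $\chi=D^\top u$ and $\chi'=D^\top b$. Let $J$ be the set of $j$ with $\max\{|\chi_j|,|\chi'_j|\}\ge1/\log d$, so that $|J|\le4\log^2d$. Split each of
\[
b^\top e=k^{-1/2}\sum_j\beta_j\chi'_js_j,\qquad u^\top x^0=k^{-1/2}\sum_j\chi_js_j
\]
into sums over $J$ and $J^c$. In the norm $(N\E|\cdot|^{q+1})^{1/(q+1)}$, the sums over $J$ are $O(1)$ and those over $J^c$ are $o(1)$, by \eqref{eq:ros} and \eqref{eq:coord}. By H\"older's inequality, dropping the sums over $J^c$ changes the left side of \eqref{eq:cert} by $o(1)$.

The event $|\Lambda\cap J|\ge2$ then contributes at most
\[
CNk^{-(q+1)/2}|J|^{q+1}(|J|k/K)^2\le C|J|^{q+3}k/K=o(1).
\]
If $\Lambda\cap J=\{j\}$, at most one of the two signs of $s_j$ activates the neuron. These events contribute at most
\[
\sum_{j\in J}\theta Nk^{-(q+1)/2}\,\frac{p_j}2\,\beta_j|\chi_j'||\chi_j|^q
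=\sum_{j\in J}\theta\Pi_j\beta_j|\chi_j'||\chi_j|^q
\le\norm\chi_\infty\norm{\chi_J'}\norm{\chi_J}.
\]
The last product is at most $\norm\chi_\infty(1+\mu|J|)$, which proves \eqref{eq:cert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Since $\norm{D^\top u}_\infty\le1$, the two lemmas give $\Jn\to R(\theta)+B(\theta)/\theta$. By Claim~\ref{cl:assump}, Theorem~\ref{thm:main} applies. Take any sequence of trained networks on its high-probability events, and let $g$ be as in its proof. Let $(R_0,B_0)$ be a limit point of $(\Err(g),|g|/N)$. Then $R_0+B_0/\theta=R(\theta)+B(\theta)/\theta$.

For any $\theta'\ne\theta_c$, Lemma~\ref{lem:lower} at $\theta'$ and comparison with $g_{\theta'}$ give, respectively,
\[
R_0+B_0/\theta'\ge R(\theta')+B(\theta')/\theta',\qquad R_0+B_0/\theta\le R(\theta')+B(\theta')/\theta .
\]
Subtracting, $(B_0-B(\theta'))(1/\theta'-1/\theta)\ge0$. Let $\theta'\to\theta$ from both sides. By continuity $B_0=B(\theta)$, and hence $R_0=R(\theta)$. Parts (ii) and (iii) of Theorem~\ref{thm:main} now give the two limits.

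Suppose $\theta>\theta_c$, so that $\Err(f)=o(1)$ and $|f|=(1+o(1))N$. By \eqref{eq:tight} and \eqref{eq:costg}, $|g|=|f|-o(n)$ and $\sum_rc_rt_r=o(n)$. By Cauchy--Schwarz, $\sum_rc_r\norm{u_r-u_r'}=o(n)$. Applied to $g$, Lemma~\ref{lem:lower} says that
\[
\sum_rc_r\norm{u_r'}^{q-1}\norm{D^\top u_r'}_\infty\ge(1-o(1))N .
\]
Since $\norm{u_r'}\le1+o(1)$, we conclude that $\sum_rc_r\norm{D^\top u_r}_\infty\ge(1-o(1))|f|$.

Finally, if $\Pi\equiv1$, then $\theta_c=1$ and \eqref{eq:curve} gives $R(\theta)=1$ for $\theta<1$.
\end{proof}

\section{Learning Dynamics}

This section proves Lemma~\ref{lem:flow}. The training set is fixed, and constants may depend on it. We follow \citet{chizat}, who show that an infinite-width flow can converge only to a global minimizer. The convergence needed for their argument comes here from the {\L}ojasiewicz inequality.

\subsection{Gradient flow}

Let $\Theta$ be the product of the unit spheres of $\R^{d'}$ and $\R^d$. For $\omega=(b,u)\in\Theta$ put $\Phi(\omega)=(b\,\phi(u^\top x_i))_{i\le n}$. This map is $C^2$ and semialgebraic. With $Y=(y_i)_{i\le n}$, define for a finite positive measure $\nu$ on $\Theta$
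\begin{gather*}
E(\nu)=Y-\int\Phi\,d\nu,\qquad L(\nu)=\tfrac12\norm{E(\nu)}^2+\lambda\nu(\Theta),\\
V_\nu(\omega)=\langle E(\nu),\Phi(\omega)\rangle-\lambda,\qquad I(\nu)=\int\big(2V_\nu^2+\norm{\nabla V_\nu}^2\big)d\nu .
\end{gather*}
Gradients are taken on $\Theta$. Differentiating \eqref{eq:loss} shows that gradient flow preserves $\norm{a_r}=\norm{w_r}$. With $\nu=\sum_rc_r\delta_{\omega_r}$, it takes the form
\begin{equation}\label{eq:flow}
\dot c_r=2c_rV_\nu(\omega_r),\qquad\dot\omega_r=\nabla V_\nu(\omega_r),\qquad\tfrac{d}{dt}L(\nu)=-I(\nu).
\end{equation}

The same equations define a flow $\nu_t$ from any initial measure. Indeed, a continuous residual path $(E_t)$ determines through \eqref{eq:flow} a flow map $\omega\mapsto X_t(\omega)$ and a mass factor $\Gamma_t(\omega)>0$. We need to solve
\[
E_t=Y-\int\Gamma_t\,\Phi(X_t)\,d\nu_0 .
\]
For two bounded paths on a bounded time interval, the maps $X_t$ and the factors $\Gamma_t$ differ by at most $C\int_0^t\norm{E_s-E'_s}\,ds$. So Picard iteration gives a unique local solution. It is global, because $L$ decreases and hence $E_t$ and $\nu_t(\Theta)$ stay bounded.

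\begin{Lemma}\label{lem:meanfield}
If $\nu_0$ has full support, then $L(\nu_t)\to L^*$.
\end{Lemma}

\begin{proof}
Let $L_\infty=\lim_tL(\nu_t)$ and $V_t=V_{\nu_t}$. We first show that $E_t$ converges. By Carath\'eodory's theorem, for every $\nu$ there is a measure with $m_1=nd'+2$ atoms that gives the same integrals to $1$, $\Phi$ and $2V_\nu^2+\norm{\nabla V_\nu}^2$. It therefore has the same values of $E$, $L$ and $I$. In particular $L(\nu)\ge L^*$.

The function $F(\varrho,\omega)=L(\sum_{r\le m_1}\varrho_r^2\delta_{\omega_r})$ on $\R^{m_1}\times\Theta^{m_1}$ is $C^1$ and semialgebraic, and has compact sublevel sets. On each of them $\norm{\nabla F}^2\le CI$. Fact~\ref{f:loj} thus gives
\[
\sqrt{I(\nu_t)}\ge c\,(L(\nu_t)-L_\infty)^{\vartheta}
\]
for some $\vartheta<1$ and all large $t$ with $L(\nu_t)>L_\infty$. For such $t$ we get $-\frac d{dt}(L(\nu_t)-L_\infty)^{1-\vartheta}\ge c\sqrt{I(\nu_t)}$. If $L$ reaches $L_\infty$, then $I$ vanishes from that time on. In either case $\int_0^\infty\sqrt{I(\nu_t)}\,dt<\infty$. By Cauchy--Schwarz, $\norm{\dot E_t}\le C\sqrt{I(\nu_t)}$. So $E_t$ converges, and $V_t$ converges in $C^1$ to a semialgebraic function $V_\infty$.

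Suppose $\max V_\infty>0$. By Fact~\ref{f:loj}, there is a level $h\in(0,\max V_\infty)$ on which $\nabla V_\infty$ does not vanish. For all large $t$, we have $\langle\nabla V_\infty,\nabla V_t\rangle>0$ on this level and $V_t\ge h/2$ on $U=\{V_\infty>h\}$. From then on no trajectory leaves $U$, and the mass in $U$ grows exponentially. That mass is positive, because $X_t$ is a homeomorphism and $\nu_0$ has full support. This contradicts the bound on $\nu_t(\Theta)$. Hence $V_\infty\le0$.

By convexity of $L$, for every measure $\nu'$,
\[
L(\nu_t)-L(\nu')\le\int V_t\,d(\nu'-\nu_t)\le\nu'(\Theta)\max(V_t)_++\sqrt{\nu_t(\Theta)I(\nu_t)} .
\]
The right side tends to zero along a sequence of times. So $L_\infty\le L^*$.
\end{proof}

\subsection{Finite width and gradient descent}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Let $\nu_0$ be the uniform measure of mass $\alpha^2$. By Lemma~\ref{lem:meanfield}, choose $t_0$ with $L(\nu_{t_0})\le L^*+\varepsilon/2$. Our initialization is the empirical version $\nu_0^m$ of $\nu_0$. By the Lipschitz estimate above and Gr\"onwall's inequality, the residuals and total masses of the two flows differ on $[0,t_0]$ by at most
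\[
C\sup_{t\le t_0}\Big\|\int\Gamma_t\cdot\big(1,\Phi(X_t)\big)\,d(\nu_0^m-\nu_0)\Big\| ,
\]
where $\Gamma_t$ and $X_t$ belong to the flow from $\nu_0$. The integrand is jointly continuous on a compact set, so this tends to zero in probability as $m\to\infty$. For large $m$, with probability at least $1-\varepsilon$, the finite network therefore has $L\le L^*+\varepsilon$ at time $t_0$. By monotonicity this holds at all later times.

By \eqref{eq:flow}, no $w_r$ vanishes in finite time. So \eqref{eq:loss} is $C^2$ near the trajectory on $[0,t]$, and gradient descent, which is Euler's method, converges to this trajectory as $\eta\to0$.
\end{proof}

\section{Isotropic Data}

We end with data that have no features. Here the small responses of many stored examples add up on a fresh input.

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
We have $n\asymp d^{(q+1)/2}$. So $n\E|z|^{2q-2}=O(d^{(3-q)/2})$, and w.h.p.\ all pairwise inner products are $O(\sqrt{\log d/d})$. Thus Assumption~\ref{as:1} holds. By rotation invariance,
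\begin{equation}\label{eq:rot}
\E[x\,\phi(u^\top x)]=\E z_+^{q+1}\cdot u\qquad\text{for every unit }u .
\end{equation}

Let $\theta_n=(n-1)\E z_+^{q+1}$ and $h(x)=(1+\theta_n)^{-1}\sum_jx_j\phi(x_j^\top x)$. Given $x_i$, the vector $h(x_i)$ has mean $x_i$ by \eqref{eq:rot}, and total variance at most $n\E z_+^{2q}=O(d^{-3/2})=o(\lambda)$. By \eqref{eq:trained} and Markov's inequality, w.h.p.\ $|f|\le n/(1+\theta)+o(n)$ and $\sum_i\norm{x_i-f(x_i)}=o(n)$. Lemma~\ref{lem:spike} now gives
\[
\Err(f)\le\frac1n\sum_rc_rM(u_r)+o(1)\le\frac{|f|}n+o(1)\le\frac1{1+\theta}+o(1).
\]
Conversely, by \eqref{eq:rot},
\[
\Err(f)\ge1-\E[x^\top f(x)]\ge1-|f|\,\E z_+^{q+1}\ge\frac1{1+\theta}-o(1).
\]
So all of these inequalities are tight. In particular $\sum_rc_r(1-M(u_r))=o(n)$, which gives $\Mem_\tau(f)=|f|-o(n)$.
\end{proof}

\begin{Remark}\normalfont
By \eqref{eq:rot}, $\Jn\ge\min\{1,1/\theta\}-o(1)$, whereas $|f|/n\to1/(1+\theta)$. So Assumption~\ref{as:2} cannot be dropped from Theorem~\ref{thm:main}. The example also shows that small reconstruction error is no evidence of feature learning. For large $\theta$ the autoencoder is close to the identity, although its neurons are training examples.
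\end{Remark}

\appendix
\section{Useful Facts}

Facts~\ref{f:sym} and~\ref{f:cover} can be found in \citet[Chapters 3, 4 and 6]{lt}.

\begin{enumerate}[label=\textbf{Fact \arabic*.},ref=\arabic*,leftmargin=*]
\item\label{f:sym} (Symmetrization, contraction, moment comparison.) Let $z_i$ be i.i.d., let $\varepsilon_i$ be independent random signs, and let $F$ range over a bounded separable class of functions. For $p\in\{1,2\}$,
\[
\Big\|\sup_F\Big|\sum_iF(z_i)-n\E F\Big|\Big\|_{L^p}\le2\Big\|\sup_F\Big|\sum_i\varepsilon_iF(z_i)\Big|\Big\|_{L^p}.
\]
If $\psi$ is $\ell$-Lipschitz and $\psi(0)=0$, replacing each $F$ by $\psi\circ F$ multiplies the right side by at most $2\ell$. Given the $z_i$, the $L^2$ norm of $\sup_F|\sum_i\varepsilon_iF(z_i)|$ is at most an absolute constant times its $L^1$ norm.

\item\label{f:cover} (Dual Sudakov inequality.) For unit vectors $x_1,\dots,x_n$ with $n\ge2$, and for $t>0$, the Euclidean unit ball has a $t$-net in the seminorm $\max_i|u^\top x_i|$ of log-cardinality at most $Ct^{-2}\log n$.

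\item\label{f:ros} \citep{rosenthal}. For independent centered $Z_j$ and $p\ge2$,
\[
\E\Big|\sum_jZ_j\Big|^p\le C_p\sum_j\E|Z_j|^p+C_p\Big(\sum_j\E Z_j^2\Big)^{p/2}.
\]

\item\label{f:loj} ({\L}ojasiewicz inequality; see \citealp{kurdyka}.) Let $F$ be a $C^1$ semialgebraic function with compact sublevel sets on a product of Euclidean spaces and spheres, and let $F_0\in\R$. Then there are $c,\varepsilon>0$ and $\vartheta\in(0,1)$ with $\norm{\nabla F}\ge c(F-F_0)^\vartheta$ wherever $0<F-F_0<\varepsilon$.
\end{enumerate}

\section{Proof of Claim~\ref{cl:assump}}\label{app:claim}

Since $n$ is polynomial in $d$, bounds of the form $d^{-c}$ suffice. Outside a negligible event, $|w^\top x|\le2|w^\top x^0|$ for all $w$. So we may compute moments with $x^0$.

\paragraph{Assumption~\ref{as:1}.} By \eqref{eq:ros} and \eqref{eq:coord}, $n\E|u^\top x^0|^{2q-2}\le Ck^{(3-q)/2}+Cd^{-\epsilon}$. W.h.p.\ every training support $\Lambda_i$ has size $(1+o(1))k$. The intersection of two supports has mean size $\sum_jp_j^2\le Ck^2/K\le C$. By Bernstein's inequality, w.h.p.\ all such intersections have size at most $\sqrt k$. Then $|x_i^\top x_j|\le C(k^{-1/2}+\mu k)\le d^{-c}$ for $i\ne j$.

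\paragraph{Assumption~\ref{as:2}.} Fix $i$ and a unit vector $u$. Put $\chi=D^\top u$ and $J=\{j:|\chi_j|\ge k^{-1/4}\}$. By \eqref{eq:coord}, $|J|\le2\sqrt k$. Obtain $\tilde x_i$ from $x_i$ by deleting the features in $J$ from its code, without renormalizing. Then
\[
\norm{\tilde x_i-x_i}\le C\sqrt{|J|/k}\le Ck^{-1/4}.
\]
All coordinates of $D^\top\tilde x_i$ are $O(k^{-1/2})$, and those in $J$ are $O(\mu\sqrt k)$. Let $Z=\tilde x_i^\top x^0$. By \eqref{eq:ros}, and \eqref{eq:coord} with $t=Ck^{-1/2}$,
\[
n\E|Z|^q\le C\sqrt k\,\big(k^{-(q-2)/2}+d^{-1/4+o(1)}\big)+Cd^{-\epsilon}\le d^{-c}.
\]
The same bound holds with $x_i$ in place of $\tilde x_i$, which proves (a).

It remains to bound $n\E[|Z||u^\top x^0|^{q-1}]$. Write $u^\top x^0=U_1+U_2$ and $Z=Z_1+Z_2$, where the first terms collect the $s_j$ with $j\in J$. There are three contributions.

First, by \eqref{eq:ros} and \eqref{eq:coord},
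\[
n\E|U_2|^q\le C\sqrt k\,\big(k^{-(q-2)/4}+d^{-1/4+o(1)}\big)+Cd^{-\epsilon}\le C,
\]
because $q\ge4$. H\"older's inequality gives $n\E[|Z||U_2|^{q-1}]\le d^{-c}$.

Second, $Z_2$ and $U_1$ are independent. We have $\E|Z_2|\le C\norm D/\sqrt K\le Cd^{-1/2}$. By \eqref{eq:ros} and $\norm{\chi_J}^2\le2$,
\[
n\E|U_1|^{q-1}\le Ck+CNK^{-(q-1)/2}\le Ck .
\]
So $n\E[|Z_2||U_1|^{q-1}]\le Ck/\sqrt d\le d^{-c}$.

Third, let $H=|\Lambda\cap J|$. Then
\[
|Z_1|\le C\mu H,\qquad|U_1|^{q-1}\le k^{-(q-1)/2}H^{q-2}\sum_{j\in J}|\chi_j|^{q-1}|s_j| .
\]
The variable $H$ is a sum of independent indicators with bounded mean, so $\E[H^{q-1}|s_j|]\le Ck/K$. Therefore
\[
n\E[|Z_1||U_1|^{q-1}]\le C\mu Nk^{-(q-1)/2}\,k/K\le C\mu k\le d^{-c}.
\]
Adding the three bounds proves (b). \qed

\end{document}
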